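# Sharp thresholds for uniqueness and for sufficiency of the maximum principle in energy-constrained control of the Navier–Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider velocity tracking for the time-dependent Navier–Stokes equations in 2-D and 3-D. The fluid starts from rest, the control is the only force and acts everywhere, and the state satisfies $\|y(t)\|_{L^2}\le\rho$. As $\rho\to0$, the infimum of the norms of targets with more than one optimal pair is asymptotic to $a_*\rho^{-5/3}$ for no-slip walls and to $a_*\rho^{-3}$ on the torus. In each case $a_*$ is given by a variational formula. The maximum principle stops being sufficient at the same threshold (in 3-D, among strong solutions with small $L^3$ norm). If the constraint is instead a small ball of $D(A^{s/2})$, where $A$ is the Stokes operator, then uniqueness holds for all targets exactly when $s>3/2$ with walls and $s\ge1$ on the torus.

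## 1. Introduction

The subject of this paper is the problem

$$\textbf{(P)}\qquad\text{Minimize}\quad\frac12\int_0^T\!\!\int_\Omega\big(|y-y^0|^2+|u|^2\big)\,dx\,dt$$

subject to

$$\partial_ty-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi=u,\qquad\nabla\cdot y=0,\qquad y(0)=0,\tag{1.1}$$

$$y(t)\in K\quad\text{for all }t\in[0,T].\tag{1.2}$$

The dimension is $N=2$ or $3$, the numbers $\nu,T>0$ are fixed, and $y^0$ is the target. We treat two geometries.

- *Wall case:* $\Omega$ is a smooth bounded connected domain, and $y=0$ on $\partial\Omega$.
- *Periodic case:* $\Omega=\mathbb R^N/2\pi\mathbb Z^N$, and all fields have mean zero.

Let $H$ and $V$ be the usual spaces of solenoidal fields. Their norms are $|y|=\|y\|_{L^2}$ and $\|y\|=\|\nabla y\|_{L^2}$, and $\langle\cdot,\cdot\rangle$ is the scalar product of $H$. Let $P$ be the projection onto $H$ and $A=-P\Delta$. The space $V_s=D(A^{s/2})$ has norm $|y|_s=|A^{s/2}y|$. We write

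$$B(y,z)=P(y\cdot\nabla)z,\quad By=B(y,y),\quad B'(y)z=B(y,z)+B(z,y),\quad b(y,z,w)=\int_\Omega(y\cdot\nabla)z\cdot w .$$

We abbreviate $L^r(0,T;E)$ to $L^r(E)$. The space $\mathcal H=L^2(H)$ has norm $|\cdot|_T$ and scalar product $[\cdot,\cdot]$. The norm of $L^2(\partial\Omega)$ is $|\cdot|_\partial$.

Targets and controls belong to $\mathcal H$, and $K$ is a closed convex subset of $H$ containing $0$. A pair $(y,u)$ is *admissible* if (1.2) holds and $y$ is a Leray–Hopf solution of (1.1). By this we mean a weak solution in $C_w([0,T];H)\cap L^2(V)$ such that

$$|y(t)|^2+2\nu\int_0^t\|y\|^2\le2\int_0^t\langle u,y\rangle\qquad(0\le t\le T).$$

In the wall case, (P) is an instance of the problem studied by Liu [10]. That paper proves that an optimal pair exists. Under a Slater condition, and a short-time restriction in 3-D, it derives the maximum principle

$$u=p,\quad p'=\nu Ap+B'(y)^*p+y-y^0+d\omega,\quad p(T)=0,\quad\int_0^T\langle d\omega,y-x\rangle\ge0 .\tag{1.3}$$

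Here $\omega$ has bounded variation, the equation is understood in the mild sense, and $x$ is any continuous $K$-valued function. The first two examples in [10] are the energy ball and the enstrophy ball. When such a ball is small, the flow is small whatever the target is. One may then hope that existence improves to uniqueness, and that (1.3) becomes sufficient. We determine how far this is true.

Put $Ly=y'+\nu Ay$ and $\bar Ly=-y'+\nu Ay$. Let $X=\{z\in W^{1,2}(0,T;H)\cap L^2(D(A)):z(0)=0\}$, with norm $|z|_X=|Lz|_T$. Then

$$|z|_X^2=|z'|_T^2+\nu^2|Az|_T^2+\nu\|z(T)\|^2,\qquad\nu\|z(t)\|^2\le|z|_X^2 .\tag{1.4}$$

Set $q(z)=|z|_T^2+|z|_X^2$. In the wall and periodic cases respectively, define

$$\Gamma_w=\sup_{0\ne z\in X}\frac{\|Bz\|_{L^{16/13}(L^2(\partial\Omega))}}{q(z)},\qquad\Gamma_p=\sup_{0\ne z\in X}\frac{\|z\|^2_{L^{8/3}(L^\infty)}}{q(z)} .$$

Both numbers are finite and positive (Lemma 2). With $c_0^2=2\cdot3^{-3/8}5^{-5/8}/\sin(3\pi/8)$, put

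$$\alpha=\tfrac53,\quad a_*=\nu^{-2/3}(2c_0\Gamma_w)^{-8/3}\quad\text{(wall)};\qquad\alpha=3,\quad a_*=\nu^2\Gamma_p^{-2}\quad\text{(periodic)}.\tag{1.5}$$

Our main results concern $K=\{|y|\le\rho\}$, for fixed $a$ and all sufficiently small $\rho$.

- If $a<a_*$, every target with $|y^0|_T\le a\rho^{-\alpha}$ has exactly one optimal pair, and its state is a strong solution. Condition (1.3) is sufficient in 2-D. In 3-D it is sufficient among strong solutions with small $L^\infty(L^3)$ norm (Theorem 2).
- If $a>a_*$, both uniqueness and sufficiency fail for some smooth targets with $|y^0|_T\le a\rho^{-\alpha}$ (Theorem 3).

Theorem 4 identifies the Sobolev balls for which no bound on the target is needed. Localized controls and vorticity tracking are not treated.

The two exponents have different causes. On a wall, $Bz$ equals a tangential pressure gradient, which couples with the shear of a thin boundary layer. On the torus, a large-scale flow shifts the frequency of a short travelling wave, and the optimal cost of that wave is not convex in the shift. This second effect needs time dependence. It is strongest when the frequency is $\sqrt3$ times the viscous decay rate.

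Uniqueness in Navier–Stokes control without state constraints was studied by Fursikov [7] and, through convexity under smallness restrictions, by Bewley, Temam and Ziane [2]. For semilinear elliptic problems with state constraints, Ahmad Ali, Deckelnick and Hinze [1] show that a stationary point with small adjoint state is a global minimum. In (P), the elementary bound $|p|_T^2\le2\sqrt T\rho|y^0|_T$ makes the adjoint state small only for targets up to order $\rho^{-1}$. Pighin [11] constructs targets with two minimizers for semilinear elliptic equations. Christof and Hafemeyer [5] obtain nonuniqueness for general non-affine, weakly continuous control-to-state maps. They vary a desired control as well as the target, and give no bound on the size of these data. We vary only the target, and our upper and lower bounds match, including the constant.

Several ideas are borrowed. The resolvent test in Section 2 is the method of Brezis and Stampacchia [4]. Lemma 2 uses a moment identity of the kind found by Dobrokhotov and Shafarevich [6]. Lemma 3 uses a solenoidal boundary corrector as in Kato [8], and $c_0$ is computed as in Taikov's inequalities [13]. The passage from nonconvexity to nonuniqueness is a quantitative form of the convexity of Chebyshev sets [9], which also underlies [5].

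Section 2 contains the regularity estimates. Section 3 proves uniqueness and sufficiency, and Section 4 gives the counterexamples. Except in Lemma 5 and Theorem 4, we work under the following hypotheses.

(i) $K=\{y\in H:|y|\le\rho\}$.

(ii) $|y^0|_T\le a\rho^{-\alpha}$, where $a>0$ is fixed.

Let $k=\rho^{-2/3}$ in the wall case and $k=\rho^{-1}$ in the periodic case, and let $\kappa=k\log k$. In both cases

$$\rho^{-\alpha}=\rho k^4,\qquad\rho k\le1 .$$

Constants $c,C>0$ do not depend on $\rho$ or $y^0$. The symbol $o(1)$ refers to $\rho\to0$ and is uniform in $y^0$.

We use the classical theory of (1.1) as presented in [12, 14]. A strong solution continues as long as $\|y(t)\|$ stays bounded. It coincides with every Leray–Hopf solution for the same data. It is smooth if $u$ is smooth and vanishes near $t=0$. An admissible state determines its control. By the energy inequality and Aubin's lemma, the admissible states of cost at most a given number form a compact subset of $\mathcal H$, as in the proof of [10, Theorem 1]. In particular, optimal pairs exist.

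The inequalities of Sobolev and Agmon, and the boundedness of $P$ on $W^{1,r}$ for $1<r<\infty$, give

$$\|y\|_{L^3}^2\le C|y|\,\|y\|,\qquad\|z\|_{L^\infty}+\|\nabla z\|_{L^3}\le C\|z\|^{1/2}|Az|^{1/2}\le C|z|^{1/4}|Az|^{3/4},\tag{1.6}$$

$$|B(y,z)|_T\le C_0\|y\|_{L^\infty(L^3)}|z|_X,\qquad|B'(y)z|\le C\|y\|\,\|z\|^{1/2}|Az|^{1/2},\tag{1.7}$$

$$\|Bz\|_{H^1}\le C\|z\|^{1/2}|Az|^{3/2},\qquad\|Bz\|_{W^{1,3/2}}\le C\|z\|\,|Az| .\tag{1.8}$$

Let $\lambda_j$ be the eigenvalues of $A$. Let $P_\ell$ be the spectral projection onto $\lambda_j\le\ell^2$, and $Q_\ell=I-P_\ell$. Let $X_0$ be the span of the products of an eigenfunction with a smooth function of $t$ vanishing at $0$. It is dense in $X$ and in $\mathcal H$, and the embedding $X\subset\mathcal H$ is compact.

**Definition 1.** Let $\mathcal K=\{y\in X:y(t)\in K\text{ for all }t\}$ and

$$J(y)=\tfrac12|y-y^0|_T^2+\tfrac12|Ly+By|_T^2 .$$

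An *extremal* is a $y\in\mathcal K$ with $J'(y)(x-y)\ge0$ for all $x\in\mathcal K$. It is *regular* if $\|y\|_{L^\infty(L^3)}\le\varepsilon_0:=1/(20C_0)$.

Write $u=Ly+By$. Then $J'(y)z=[y-y^0,z]+[u,Lz+B'(y)z]$, and

$$J(y+z)-J(y)-J'(y)z=\tfrac12|z|_T^2+\tfrac12|Lz+B'(y+\tfrac z2)z|_T^2+[u,Bz].\tag{1.9}$$

If (1.3) holds, duality gives $J'(y)z=-\int\langle d\omega,z\rangle$. So every $y\in\mathcal K$ that satisfies the maximum principle is an extremal.

## 2. Regularity results

Let $\Lambda$ be the self-adjoint operator in $\mathcal H$ defined by the form $[Lx,Lz]$ on $X$. On its domain, $\Lambda x=-x''+\nu^2A^2x$. It acts separately on each eigenmode of $A$, and on the $j$-th mode it is at least $\nu^2\lambda_j^2$. Hence

$$\nu^2|A^2x|_T\le\nu|Ax|_X\le|\Lambda x|_T .\tag{2.1}$$

**Theorem 1.** *Assume (i) and (ii), and let $\rho$ be small.*

*(a) Every optimal state is a regular extremal. If $N=2$, every extremal is regular.*

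*(b) Every regular extremal satisfies*

$$|y|_X\le C\rho k^2,\qquad\|y\|_{L^4(V)}\le C\rho k,\qquad\|y\|_{L^\infty(L^3)}=o(1).\tag{2.2}$$

*It splits as $y=y_1+y_2$, where $y_1\in\mathcal K\cap D(\Lambda)$ and*

$$|\Lambda y_1|_T\le(a+o(1))\rho k^4,\qquad\kappa^2|y_2|_T+|y_2|_X\le C\rho k^4\kappa^{-2}.\tag{2.3}$$

**Proof.** **Step 1** (optimal states are strong). Let $(y,u)$ be optimal. Comparison with the zero pair gives $|u|_T^2\le2[y^0,y]\le C\rho^2k^4$. The energy inequality then gives $\|y\|_{L^2(V)}\le C\rho k$.

Put $x=P_\kappa y$. Agmon's inequality and elliptic regularity yield $\|P_\kappa g\|_{L^\infty}\le C\kappa^{3/2}|g|$ and $\|\nabla P_\kappa g\|_{L^\infty}\le C\kappa^{3/2}\|g\|$. Therefore

$$|P_\kappa By|_T+|Bx|_T+|B(y,x)|_T\le C\kappa^{3/2}\rho\|y\|_{L^2(V)}=o(\rho k^2).$$

Since $Lx=P_\kappa u-P_\kappa By$, we have $x\in\mathcal K$, and the control of $x$ is $P_\kappa u+o(\rho k^2)$. Also

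$$|[y^0,Q_\kappa y]|\le|y^0|_T\,\kappa^{-1}\|y\|_{L^2(V)}=o(\rho^2k^4).$$

Comparing the costs of $x$ and $y$, we obtain $|Q_\kappa u|_T=o(\rho k^2)$.

On the maximal interval where $y$ is strong, let $\phi(t)=\rho\|LQ_\kappa y\|_{L^2(0,t;H)}$. By (1.4) and (1.6), $\|y(t)\|_{L^3}^2\le C(\rho^2\kappa+\phi(t))$. Moreover

$$LQ_\kappa y=Q_\kappa\big(u-B(y,x)-B(y,Q_\kappa y)\big),$$

so (1.7) gives $\phi\le o(1)+C(o(1)+\phi)^{1/2}\phi$. Since $\phi$ is continuous and $\phi(0)=0$, it follows that $\phi=o(1)$ throughout. Thus $\|y(t)\|$ stays bounded, $y\in X$, and $\|y\|_{L^\infty(L^3)}=o(1)$. As $y$ minimizes $J$ on the convex set $\mathcal K$, it is a regular extremal.

**Step 2** (first bounds). Suppose that an extremal satisfies $|By|_T\le\frac13|y|_X$. Then $|y|_X\le\frac32|u|_T$ and $|By|_T\le\frac12|u|_T$. The inequality $J'(y)y\le0$ gives

$$\tfrac12|u|_T^2\le[u,u+By]\le[y^0,y]\le C\rho^2k^4 .$$

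Together with $\|y\|^4\le\rho^2|Ay|^2$, this proves the first two bounds in (2.2).

The supposition holds for regular extremals by (1.7). If $N=2$, it holds for all extremals, because $|By|\le C|y|\,|Ay|$. In that case $\|y\|_{L^3}\le C|y|^{2/3}\|y\|^{1/3}\le C\rho k^{2/3}=o(1)$, which completes (a).

**Step 3** (splitting). Let $y$ be a regular extremal. Put $y_1=(I+\kappa^{-4}\Lambda)^{-1}y$ and $y_2=y-y_1=\kappa^{-4}\Lambda y_1$. Then $y_1$ is the unique minimizer of $|x-y|_T^2+\kappa^{-4}|x|_X^2$. Projecting $x(t)$ radially onto $K$ increases neither $|x-y|_T$ nor any of the three terms of $|x|_X^2$ in (1.4). Hence $y_1\in\mathcal K$.

Define $Z\ge0$ by

$$Z^2=[Ly,Ly_2]=\kappa^4|y_2|_T^2+|y_2|_X^2 .$$

Then $Z\le|y|_X\le C\rho k^2$ and $|\Lambda y_1|_T\le\kappa^2Z$. By (2.1), $|Ay_1|_X\le C\kappa^2\rho k^2$. Consequently

$$\|y_1(t)\|\le|y_1(t)|^{2/3}|y_1(t)|_3^{1/3}\le C\rho(\kappa k)^{2/3}.$$

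Put $\epsilon=k^{-1/7}$. The three quantities $\|y_1\|_{L^\infty(L^3)}$, $\kappa^{-1/2}\|y_1\|_{L^\infty(V)}$ and $\rho\kappa^{1/2}$ are at most $C\epsilon$. In particular $\delta:=\|y_2\|_{L^\infty(L^3)}\le2\varepsilon_0$. From (1.6) and (1.7),

$$|By_1|_T\le C\epsilon\rho k^2,\qquad|B'(y_1)y_2|_T\le C\epsilon Z,\qquad|By_2|_T\le C_0\delta Z,$$

$$|[Ly_1,By_2]|\le2\rho\|Ly_1\|_{L^2(L^\infty)}\|y_2\|_{L^2(V)}\le C\rho\cdot\kappa^{3/2}\rho k^2\cdot\kappa^{-1}Z\le C\epsilon\rho k^2Z .$$

Since $y_1\in\mathcal K$, we have $J'(y)y_2\le0$. As $[y,y_2]\ge0$, this implies

$$Z^2\le[y^0,y_2]-[By,Ly_2]-[u,B'(y_1)y_2]-2[Ly_1+Ly_2+By,By_2].$$

Insert $By=By_1+B'(y_1)y_2+By_2$ and the bounds above. Because $C_0\delta\le1/10$, we get

$$(1-4C_0\delta)Z\le a\rho k^4\kappa^{-2}+C\epsilon\rho k^2=(a+o(1))\rho k^4\kappa^{-2}.$$

It follows that $\delta^2\le C\rho Z=o(1)$. Using this in the same inequality proves (2.3) and the last bound in (2.2). ♯

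**Lemma 1.** *For $y,z\in X$, put $\delta=\|y\|_{L^\infty(L^3)}$ and $\sigma^2=\int_0^T\|y\|^2\|z\|\,|Az|\,dt$. Then*

$$|B'(y)z|_T\le C\sigma,\qquad|[y',Bz]|\le C(\delta|z|_X+\sigma)|z|_X,\qquad|[By,Bz]|\le C\delta\sigma|z|_X .$$

*In the periodic case $|[Ay,Bz]|\le C\sigma|z|_X$. In the wall case*

$$|\langle Ay,Bz\rangle|\le C\|y\|^{1/2}|Ay|^{1/2}\|z\|\,|Az| .\tag{2.4}$$

**Proof.** The first bound is (1.7). The second follows from (1.6) and the identity

$$[y',Bz]=b(z,z,y)\big|_{t=T}-\int_0^T\big(b(z',z,y)-b(z,y,z')\big)\,dt,$$

which holds on $X_0$ and extends by density.

For the third, use $|\langle By,Bz\rangle|=|b(y,Bz,y)|\le C\delta\|y\|\,\|Bz\|_{H^1}$ and (1.8). On the torus, $|\langle Ay,Bz\rangle|\le\|y\|\,\|Bz\|_{H^1}$, and (1.8) applies again.

With a wall, Green's formula for $g\in H\cap H^1$ and the trace inequality give

$$\langle Ay,g\rangle=\int_\Omega\nabla y:\nabla g-\int_{\partial\Omega}\partial_{\mathbf n}y\cdot g,\qquad|\partial_{\mathbf n}y|_\partial\le C\|y\|^{1/2}|Ay|^{1/2}.\tag{2.5}$$

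Since $|g|_\partial\le C\|g\|_{W^{1,3/2}}$, (2.4) follows from (1.6) and (1.8). ♯

**Corollary 1.** *For each $\eta>0$ there is $C_\eta$ such that, for small $\rho$, every regular extremal $y$ and every $z\in X$ satisfy*

$$|B'(y)z|_T^2+|[Ly,Bz]|\le\eta|z|_X^2+C_\eta|z|_T^2,\qquad|[By,Bz]|\le o(1)|z|_X^2 .\tag{2.6}$$

*In the wall case, moreover,*

$$|B'(y)z|_T^2+|[Ly-\nu Ay_1,Bz]|\le o(1)|z|_X^2 .\tag{2.7}$$

**Proof.** By (2.2), $\delta=o(1)$ and $\sigma\le C\|y\|_{L^4(V)}|z|_X\le C\rho k|z|_X$. This gives the second part of (2.6).

In the periodic case fix $R>1$. By (2.1) and (2.3), $|Q_{Rk}y|_X\le(CR^{-2}+o(1))k$. Hence $\|Q_{Rk}y\|_{L^4(V)}\le C/R+o(1)$. Also $\|P_{Rk}y(t)\|\le R$. Thus

$$\sigma\le CR|z|_T^{1/4}|z|_X^{3/4}+(C/R+o(1))|z|_X .$$

Taking $R$ large and using Young's inequality gives (2.6).

In the wall case $\rho k=o(1)$. By (2.3) and (2.4),

$$|[Ay_2,Bz]|\le C|y_2|_T^{1/4}|y_2|_X^{3/4}|z|_X^2\le C(k/\kappa)^{5/2}|z|_X^2 .$$

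This proves (2.7). Finally, $\|y_1\|^{1/2}|Ay_1|^{1/2}\le(k^{-5/2}|A^2y_1|)^{3/8}$ is bounded in $L^4(0,T)$. So (2.4) gives

$$|[Ay_1,Bz]|\le C\|z\|_{L^4(V)}|z|_X\le C|z|_T^{1/4}|z|_X^{7/4},$$

and (2.6) follows. ♯

## 3. Sufficiency of the maximum principle

**Theorem 2.** *Assume (i) and (ii) with $a<a_*$. For all small $\rho$ there is exactly one regular extremal, and it is the only optimal state among Leray–Hopf solutions. In particular, a state $y\in\mathcal K$ satisfying (1.3) is optimal if $N=2$, or if $N=3$ and $\|y\|_{L^\infty(L^3)}\le\varepsilon_0$.*

The proof needs three lemmas.

**Lemma 2.** *The constants $\Gamma_w$ and $\Gamma_p$ are finite and positive.*

**Proof.** By (1.6), (1.8) and the trace inequality, both quotients are bounded and continuous on $X\setminus\{0\}$. Clearly $\Gamma_p>0$.

In the wall case take $w=(\partial_2\psi,-\partial_1\psi,0)$, omitting the last entry if $N=2$. Choose $\psi$ smooth, supported in a closed ball inside $\Omega$, and such that $\int w_1^2\ne\int w_2^2$. Write $Bw=(w\cdot\nabla)w+\nabla\pi$.

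Suppose that $Bw=0$ on $\partial\Omega$. Outside the ball $\pi$ is harmonic, and its gradient vanishes on $\partial\Omega$. By unique continuation $\pi$ is constant outside the ball, and we may take that constant to be zero. The field $(x_1,-x_2,0)$ is a gradient and has zero divergence. Pairing it with $Bw\in H$ gives $0=-\int(w_1^2-w_2^2)$, a contradiction. Taking $z=tw$ shows that $\Gamma_w>0$. ♯

**Lemma 3** (wall case). *Let $W\in C^1[0,\infty)$ satisfy $W(\infty)=0$ and $\int_0^\infty\xi|W'|\,d\xi<\infty$. Let $g_j$ be the coefficients of $g\in H\cap H^1$ in an orthonormal eigenbasis of $A$. As $\ell\to\infty$, uniformly in $g$,*

$$\frac1\ell\sum_jW\Big(\frac{\sqrt{\lambda_j}}\ell\Big)\lambda_jg_j^2=\frac2\pi|g|_\partial^2\int_0^\infty W\,d\xi+o(1)\|g\|_{H^1}^2 .\tag{3.1}$$

**Proof.** First let $g$ be smooth, and put

$$M(\delta)=\min_{v\in V}\big(|g-v|^2+\delta^2\|v\|^2\big)=\sum_j\frac{\lambda_jg_j^2}{\delta^{-2}+\lambda_j}.$$

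We claim that $M(\delta)/\delta\to|g|_\partial^2$ as $\delta\to0$.

Let $d$ be the distance to $\partial\Omega$. Let $\vartheta$ be a cutoff supported in a thin collar and equal to $1$ near $\partial\Omega$. Regarding planar fields as three-dimensional if $N=2$, set

$$w=\operatorname{curl}\big(\delta(1-e^{-d/\delta})\,\vartheta\,g\times\nabla d\big)=e^{-d/\delta}\vartheta\,\big(g-(g\cdot\nabla d)\nabla d\big)+O(\delta).$$

The remainder vanishes on $\partial\Omega$ and has bounded gradient. So $v=g-w\in V$, and each of $|w|^2$ and $\delta^2\|v\|^2$ equals $\frac\delta2|g|_\partial^2+o(\delta)$. This is the upper bound.

For the lower bound, let $v$ be the minimizer and $w=g-v$, so that $|w|^2=O(\delta)$. Extend the outer normal to a smooth field $\mathbf n$ of length at most $1$. Then

$$|g|_\partial^2=\int_\Omega\operatorname{div}\big((w\cdot w)\mathbf n\big)\le2|w|\,\|v\|+o(1)\le M(\delta)/\delta+o(1).$$

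The claim follows.

We now use the Tauberian theorem for Stieltjes transforms [3, Theorem 1.7.4]. If $U$ is nondecreasing, $U(0-)=0$ and $x^{1/2}\int dU(\lambda)/(x+\lambda)\to c$ as $x\to\infty$, then $x^{-1/2}U(x)\to2c/\pi$. This gives

$$\ell^{-1}\|P_\ell g\|^2\to\tfrac2\pi|g|_\partial^2 .\tag{3.2}$$

For general $g$, (2.5) with $y=P_\ell g$ yields $\|P_\ell g\|\le\|g\|_{H^1}+C\ell^{1/2}|g|_\partial$. Smooth fields are dense in $H\cap H^1$, and the trace map into $L^2(\partial\Omega)$ is compact. Hence (3.2) holds uniformly on the unit ball of $H\cap H^1$.

The left side of (3.1) equals $-\int_0^\infty W'(\xi)\,\ell^{-1}\|P_{\ell\xi}g\|^2d\xi$. Since $\ell^{-1}\|P_{\ell\xi}g\|^2\le C\xi\|g\|_{H^1}^2$, dominated convergence completes the proof. ♯

From now on $m$ denotes the mean of two regular extremals, possibly equal. By convexity, $m=m_1+m_2$ satisfies (2.2), (2.3), the first part of (2.6) and, in the wall case, (2.7). Hence the quadratic forms

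$$E_m(z)=|z|_T^2+|Lz+B'(m)z|_T^2+2[Lm,Bz]$$

are uniformly bounded on $X$.

**Lemma 4** (periodic case). *Fix $z_0\in X_0$. Let $\rho\to0$ along a sequence, let $m$ be as above, and let $\zeta\rightharpoonup0$ in $X$ along this sequence. Put $n=B(z_0,m)$. Then*

$$E_m(z_0+\zeta)=q(z_0)+|\zeta|_X^2+|n|_T^2+4[n,\zeta']+o(1),\tag{3.3}$$

$$\liminf\big(|\zeta|_X^2+|n|_T^2+4[n,\zeta']\big)\ge-\frac{\sqrt a}\nu\|z_0\|^2_{L^{8/3}(L^\infty)} .\tag{3.4}$$

**Proof.** **Step 1** (expansion). We have $|\zeta|_T\to0$. By (2.6), $|B'(m)\zeta|_T$ and $[Lm,B\zeta]$ tend to zero. Also $|B(m,z_0)|_T\le C\rho$. The fields $n$ are bounded in $\mathcal H$ by (2.2), and they tend weakly to zero because $m\to0$ in $\mathcal H$. So the first two terms of $E_m(z_0+\zeta)$ add up to $q(z_0)+|L\zeta+n|_T^2+o(1)$.

For $h\in X$ we have $[Lm,h]=[m,\bar Lh]+\langle m,h\rangle(T)=O(\rho|h|_X)$. This disposes of $h=Bz_0+B(\zeta,z_0)$, which is bounded in $X$.

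For $\zeta\in X_0$, the product rule gives $|\bar LB(z_0,\zeta)-B(z_0,\bar L\zeta)|_T\le C|\zeta|_X$. The same integration by parts and the skew-symmetry of $b$ then give

$$[Lm,B(z_0,\zeta)]=-[n,\bar L\zeta]+O(\rho|\zeta|_X).$$

This extends to $\zeta\in X$ by density. Since $L\zeta-\bar L\zeta=2\zeta'$, we obtain (3.3).

**Step 2** (localization in time). Divide $(0,T)$ into finitely many intervals $I_j$, and choose $t_j\in I_j$. Choose $\chi_j\in C_c^\infty(I_j)$ with $0\le\chi_j\le1$. Set

$$\gamma_j=\|z_0(t_j)\|_{L^\infty},\qquad w_j=\chi_jm_1,\qquad n_j=B(z_0(t_j),w_j).$$

The fields $m$ are bounded in $L^4(V)$, and $\|m_2\|_{L^2(V)}\le C(k/\kappa)^3\to0$. So $\limsup|n-\sum n_j|_T$ is as small as we wish, provided the partition is fine and $\sum\chi_j=1$ outside a set of small measure. It therefore suffices to estimate the left side of (3.4) with $\sum n_j$ in place of $n$.

Let $\zeta_j=\tilde\chi_j\zeta$, where $\tilde\chi_j\in C_c^\infty(I_j)$ takes values in $[0,1]$ and equals $1$ near $\operatorname{supp}\chi_j$. Since $|\zeta|_T\to0$, the expression to be estimated is at least

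$$\sum_j\Big(|\zeta_j'|_T^2+\nu^2|A\zeta_j|_T^2+|n_j|_T^2+4[n_j,\zeta_j']\Big)-o(1).\tag{3.5}$$

**Step 3** (Fourier analysis). Take the unitary Fourier transform on $\mathbb R\times\Omega$, with dual variables $(\tau,\xi)$. Put

$$r=(\tau^2+\nu^2|\xi|^4)^{1/2},\qquad\beta=\big(4\tau^2/r^2-1\big)_+^{1/2}.$$

Completing the square in $\hat\zeta_j$ shows that the $j$-th term of (3.5) is at least $-\|\beta\hat n_j\|_2^2$.

The function $\beta$ is bounded, and $|\nabla_\xi\beta^2|\le C/|\xi|$ almost everywhere. Hence $|\beta(\tau,\xi+l)-\beta(\tau,\xi)|\le C_l|\xi|^{-1/2}$ for each fixed $l$. Now $z_0(t_j)$ is a trigonometric polynomial, and $P$ is a contraction that commutes with the multiplier $\beta$. Therefore

$$\|\beta\hat n_j\|_2\le\gamma_j\big\||\xi|\beta\hat w_j\big\|_2+C\|w_j\|_{L^2(V_{1/2})}.$$

The last term is $O(\rho^{1/2})$.

With $\theta=\nu|\xi|^2/r\in[0,1]$, we have

$$\nu|\xi|^2\beta^2=r\,\theta(3-4\theta^2)_+\le r,\tag{3.6}$$

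with equality at $\theta=1/2$. By Hölder's inequality,

$$\nu\big\||\xi|\beta\hat w_j\big\|_2^2\le|w_j|_T^{3/2}|\Lambda w_j|_T^{1/2}.$$

Here $|w_j|_T\le\rho|I_j|^{1/2}$ and $\Lambda w_j=\chi_j\Lambda m_1+O(k)$ in $\mathcal H$. Thus $\sum|\Lambda w_j|_T^2\le(a+o(1))^2k^6$. One more application of Hölder's inequality gives

$$\limsup\sum_j\|\beta\hat n_j\|_2^2\le\frac{\sqrt a}\nu\Big(\sum_j\gamma_j^{8/3}|I_j|\Big)^{3/4}.$$

Refining the partition proves (3.4). ♯

**Proof of Theorem 2.** **Step 1** (reduction). By Theorem 1(a), it is enough to show that there is at most one regular extremal. Suppose that, along a sequence $\rho\to0$, there are two distinct ones, $x$ and $y$, for the same target. Put $m=(x+y)/2$ and $z=(x-y)/|x-y|_X$. Write (1.9) from $y$ to $x$ and from $x$ to $y$, and add. Extremality and (2.6) give

$$E_m(z)\le-[Bx+By,Bz]=o(1).\tag{3.7}$$

**Step 2** (wall case). By (2.7), $E_m(z)=q(z)+2\nu[Am_1,Bz]+o(1)$. Fix $\eta>0$, and define

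$$\mu(t)=\eta+k^{-5/2}|A^2m_1(t)|,\qquad\ell(t)^8=\tfrac53\mu(t)^2k^8 .$$

Then $\ell\to\infty$ uniformly in $t$, and $|m_1|^2+\ell^{-8}|A^2m_1|^2\le\frac85\rho^2$.

Apply the Cauchy–Schwarz inequality, and then Lemma 3 with $W=\xi^2/(1+\xi^8)$, whose integral is $I=\pi/(8\sin\frac{3\pi}8)$. For $g\in H\cap H^1$ this gives

$$\langle Am_1,g\rangle^2\le\tfrac85\rho^2\sum_j\frac{\lambda_j^2g_j^2}{1+\lambda_j^4\ell^{-8}}=\mu^{3/4}\big(c_0^2|g|_\partial^2+o(1)\|g\|_{H^1}^2\big).$$

Take $g=Bz(t)$. By (1.8), $Bz$ is bounded in $L^{4/3}(H^1)$, hence in $L^{16/13}(H^1)$. By (2.1) and (2.3), $\|\mu\|_{L^2}\le a\nu^{-2}+\eta\sqrt T+o(1)$. Hölder's inequality now yields

$$2\nu|[Am_1,Bz]|\le2\nu c_0\Gamma_w\big(a\nu^{-2}+\eta\sqrt T\big)^{3/8}q(z)+o(1).$$

By (1.5), $2\nu c_0\Gamma_w(a_*\nu^{-2})^{3/8}=1$. So the factor in front of $q(z)$ is less than $1$ for small $\eta$. Since $q(z)\ge1$, this contradicts (3.7).

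**Step 3** (periodic case). Pass to a subsequence with $z\rightharpoonup z_\infty$ in $X$. Apply Lemma 4 with $\zeta=z-z_\infty$ and with $z_0\in X_0$ arbitrarily close to $z_\infty$. The forms $E_m$ are uniformly bounded, so

$$\liminf E_m(z)\ge\big(1-\Gamma_p\sqrt a/\nu\big)\,q(z_\infty).$$

The factor is positive, and (3.7) forces $z_\infty=0$. But then (3.3) with $z_0=0$ gives $E_m(z)=1+o(1)$, again contradicting (3.7). ♯

## 4. Examples

**Theorem 3.** *Assume (i), and let $a>a_*$. There is $c>0$ such that the following hold for all small $\rho$.*

*(a) For some smooth target with $|y^0|_T\le a\rho^{-\alpha}$, there is a regular extremal that is not a local minimizer of $J$ on $\mathcal K$. It satisfies $|y(t)|\le(1-c)\rho$, and (1.3) with $\omega=0$.*

*(b) For some smooth target with the same bound, there are two optimal states at distance at least $c\rho$ in $\mathcal H$.*

**Theorem 4.** *(a) Let $K=\{|y|_s\le\rho\}$, with $s>3/2$ in the wall case and $s\ge1$ in the periodic case. If $\rho$ is small, then every target in $\mathcal H$ has exactly one extremal, which is the only optimal state.*

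*(b) Let $K$ be any closed convex subset of $H$ containing a neighbourhood of $0$ in $V_s$. Here $s=3/2$ in the wall case, and $s$ is some number in $[0,1)$ in the periodic case. Then, for some smooth target, (1.3) has a solution that is not locally optimal. For some smooth target there is more than one optimal pair.*

In particular, a small enstrophy ball gives uniqueness for all targets on the torus, whereas with walls no enstrophy ball does.

The proofs rest on two examples. Each produces a smooth $y\in X$ whose control $u=Ly+By$ takes values in $D(A)$ and vanishes near $t=0$ and $t=T$. For the smooth target

$$y^0=y+\bar Lu+B'(y)^*u,\tag{4.1}$$

condition (1.3) holds with $p=u$ and $\omega=0$. Thus $J'(y)=0$, and by (1.9)

$$J''(y)(z,z)=|z|_T^2+|Lz+B'(y)z|_T^2+2[u,Bz].$$

Fix $a'\in(a_*,a)$. We shall arrange that, for small $\rho$ and a suitable smooth $\bar z\in X$,

$$|y(t)|\le(1-c)\rho,\qquad\|y\|_{L^\infty(L^3)}=o(1),\qquad|y^0|_T\le(a'+o(1))\rho k^4,\tag{4.2}$$

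$$|\bar z|_X\le C,\qquad J''(y)(\bar z,\bar z)\le-c .\tag{4.3}$$

**Example 1** (a boundary layer; wall case). Since $a'>a_*$, we can choose $z_0\in X_0$ so that $g=Bz_0$ and $\gamma(t)=|g(t)|_\partial$ satisfy

$$2\nu c_0(a'\nu^{-2})^{3/8}\|\gamma\|_{L^{16/13}}>q(z_0).$$

Let $\mu$ be the positive multiple of $\gamma^{8/13}$ with $\|\mu\|_{L^2}=a'\nu^{-2}$. Then $\int\gamma\mu^{3/8}\,dt=(a'\nu^{-2})^{3/8}\|\gamma\|_{L^{16/13}}$.

On $(0,\infty)$, the function $\varphi_*=\xi/(1+\xi^8)$ satisfies

$$\int\xi\varphi_*=I,\qquad\int\varphi_*^2=\tfrac58I,\qquad\int\xi^8\varphi_*^2=\tfrac38I .$$

Rescale its argument and its amplitude so that the last two integrals equal $1$. The first then becomes $\sqrt{\pi/2}\,c_0$.

By cutting off, we find $\varphi\in C_c^\infty(0,\infty)$ with $\int\varphi^2\le1$ and $\int\xi^8\varphi^2\le1$, and $\chi\in C_c^\infty(\{t\in(0,T):\gamma>0\})$ with $0\le\chi<1$, such that

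$$2\nu\sqrt{2/\pi}\int_0^\infty\xi\varphi\,d\xi\int_0^T\chi\gamma\mu^{3/8}\,dt>q(z_0).\tag{4.4}$$

Put $\ell(t)=k\mu(t)^{1/4}$, and define, with the value zero outside $\operatorname{supp}\chi$,

$$v=-\sqrt{\pi/2}\;\rho\,\chi\gamma^{-1}\ell^{-1/2}A^{1/2}\varphi(A^{1/2}/\ell)\,g .$$

Lemma 3 gives, uniformly in $t$,

$$|v|\le(1+o(1))\chi\rho,\qquad|A^2v|\le(1+o(1))\rho k^4\mu,$$

$$\langle Av,g\rangle=-\sqrt{2/\pi}\,\chi\gamma\mu^{3/8}\int_0^\infty\xi\varphi\,d\xi+o(1).$$

The time derivatives of $v$ are finite sums of expressions of the same type, so $|v'|+|v''|\le C\rho$. Only eigenvalues with $ck\le\sqrt{\lambda_j}\le Ck$ occur, so $|v|_s\le C\rho k^s$. By (4.4),

$$q(z_0)+2[Lv,Bz_0]\le-c .\tag{4.5}$$

We take $u=Lv$ and solve the state equation in the form $y=v-L^{-1}B(y,y)$. Since $V_{3/2}\subset W^{1,3}$, we have $|B(x,y)|\le C\|x\|\,|y|_{3/2}$. Skew-symmetry and interpolation give $|B(x,y)|_{s-3/2}\le C\|x\|\,|y|_s$ for $0\le s\le3/2$. The operator $A^{3/4}e^{-\nu tA}$ has norm at most $Ct^{-3/4}$. Hence

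$$\sup_t|L^{-1}B(x,y)|_s\le C\sup_t\|x\|\,\sup_t|y|_s .$$

When $\sup_t\|v\|$ is small, the contraction principle gives a solution $y\in C([0,T];V)$. The Neumann series of the operator $L^{-1}B(y,\cdot)$ then gives

$$\sup_t|y|_s\le\big(1+C\sup_t\|v\|\big)\sup_t|v|_s,\qquad0\le s\le3/2 .\tag{4.6}$$

In particular $By\in\mathcal H$. So $y$ is a strong solution, and it is smooth.

Here $\sup_t\|v\|\le C\rho k=o(1)$. Also $\bar Lu=-v''+\nu^2A^2v$, and $|B'(y)^*u|\le C\|y\|\,|Au|=o(\rho k^4)$. This proves (4.2). Finally $|B'(y)z_0|_T=o(1)$, so (4.5) gives (4.3) with $\bar z=z_0$.

**Example 2** (travelling waves; periodic case). Choose $z_0\in X_0$ with $\nu^{-1}\sqrt{a'}\,\|z_0\|^2_{L^{8/3}(L^\infty)}>q(z_0)$.

By uniform continuity there are finitely many disjoint open intervals $I_j\subset(0,T)$, small balls $U_j\subset\Omega$, unit vectors $e_j$ and numbers $\gamma_j>0$ such that

$$|z_0\cdot e_j|\ge\gamma_j\ \text{ on }I_j\times U_j,\qquad\nu^{-1}\sqrt{a'}\Big(\sum\gamma_j^{8/3}|I_j|\Big)^{3/4}>q(z_0).$$

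Let $r_j>0$ be proportional to $\gamma_j^{2/3}$, with $\sum r_j^4|I_j|=a'^2$. Then $\sum\gamma_j^2r_j|I_j|=\sqrt{a'}(\sum\gamma_j^{8/3}|I_j|)^{3/4}$. So we can choose $\chi_j\in C_c^\infty(I_j)$ with $0\le\chi_j<1$ and

$$\nu^{-1}\sum_j\gamma_j^2r_j\int\chi_j^2\,dt>q(z_0).\tag{4.7}$$

Choose also $\psi_j\in C_c^\infty(U_j)$ with $\int\psi_j^2=2$, and unit vectors $d_j\perp e_j$. Following the case of equality in (3.6), set

$$\xi_j=\sqrt{r_j/(2\nu)}\,e_j,\qquad\Theta_j=k\,\xi_j\cdot x+\tfrac{\sqrt3}2k^2r_jt\quad\text{on }I_j\times U_j .$$

For a smooth amplitude $f$ supported in $I_j\times U_j$, define

$$S_jf=\frac1{k|\xi_j|}\big(d_j\partial_{e_j}-e_j\partial_{d_j}\big)(f\sin\Theta_j)=f\,d_j\cos\Theta_j+O(k^{-1}).$$

This field is solenoidal and has mean zero. Each space derivative of the remainder costs a factor $k$, and each time derivative a factor $k^2$.

Take $y=\rho\sum S_j(\chi_j\psi_j)$ and $u=Ly+By$. Averaging the oscillations in $x$ gives

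$$|y(t)|\le\big(\max_j\chi_j(t)+o(1)\big)\rho,\qquad|\bar LLy|_T^2=(1+o(1))\rho^2k^8\sum_jr_j^4\int\chi_j^2\,dt .$$

The remaining terms $y$, $\bar LBy$ and $B'(y)^*u$ of (4.1) are $O(k)$ in $\mathcal H$, and $\|y\|_{L^\infty(L^3)}\le C\rho$. Thus (4.2) holds, and $y$ is a regular extremal for a target satisfying (ii).

Put $f_j=\chi_j\psi_j\,z_0\cdot\xi_j$, and define

$$\zeta=-\sqrt3\,k^{-2}\sum_jr_j^{-1}S_jf_j,\qquad\bar z=z_0+\zeta .$$

Up to errors $O(k^{-1})$, we have

$$\zeta'=\tfrac32\sum f_jd_j\sin\Theta_j,\qquad\nu A\zeta=-\tfrac{\sqrt3}2\sum f_jd_j\cos\Theta_j,\qquad(z_0\cdot\nabla)y=-\sum f_jd_j\sin\Theta_j .$$

In particular $\zeta\rightharpoonup0$ in $X$. Since $P\zeta'=\zeta'$, the field $n=B(z_0,y)$ equals $-\frac23\zeta'+o(1)$ in $\mathcal H$. Therefore

$$|\zeta|_X^2+|n|_T^2+4[n,\zeta']=(3+1-6)|n|_T^2+o(1)=-\sum_j\iint f_j^2+o(1).$$

Moreover $\iint f_j^2\ge\nu^{-1}\gamma_j^2r_j\int\chi_j^2$. Now (3.3), (4.7) and the second part of (2.6) give (4.3).

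To obtain two optimal pairs we perturb the target. Let $y$ be an admissible state and $y^0$ a target. Let $F(z)$ be the cost of $y+z$ minus the cost of $y$, with $F(z)=+\infty$ if $y+z$ is not admissible. The function $F$ has compact sublevel sets in $\mathcal H$ and grows at least quadratically.

Let $E\subset X_0$ be a finite-dimensional subspace, and let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $E$. For $h\in E$ put

$$\Psi(h)=\min_z\big(F(z)-[h,z]\big).$$

The minimizers are exactly those $z$ for which $y+z$ is optimal for the target $y^0+h$. The function $\Psi$ is finite and concave, hence continuous.

**Lemma 5.** *Suppose that $\Psi$ attains its maximum over $E$ at $h$, and let $z_1$ be a minimizer for $h$. Then there is a minimizer $z_2$ for $h$ with $|z_1-z_2|_T\ge|\Pi z_1|_T$.*

**Proof.** For $\epsilon>0$, let $z^\epsilon$ be a minimizer for $h-\epsilon\Pi z_1$. Then

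$$\Psi(h)\ge F(z^\epsilon)-[h,z^\epsilon]+\epsilon[\Pi z_1,z^\epsilon]\ge\Psi(h)+\epsilon[\Pi z_1,z^\epsilon].$$

As $\epsilon\to0$, the $z^\epsilon$ stay in a sublevel set of $F$. Any limit point $z_2$ is a minimizer for $h$ and satisfies $[\Pi z_1,z_2]\le0$. Hence $|\Pi z_1|_T^2\le[\Pi z_1,z_1-z_2]$. ♯

**Proof of Theorem 3.** Take $y$, $y^0$ and $\bar z$ from Example 1 or 2. By (4.2), $y+\eta\bar z\in\mathcal K$ for $|\eta|\le c\rho$. By (1.9), (2.6) and (4.3), we have $F(\eta\bar z)\le-c\eta^2$ for these $\eta$. This proves (a). Using both signs of $\eta$, we also get

$$\Psi(h)\le-c\rho^2\quad\text{for every }h .\tag{4.8}$$

Let $|h|_T\le1$, and let $z$ be a minimizer for $h$. The target $y^0+h$ satisfies (ii), so $y+z$ is a regular extremal for it by Theorem 1. Applying (2.6) to both $y$ and $y+z$ in (1.9) gives

$$F(z)\ge\tfrac14|z|_X^2-C_1|z|_T^2,$$

with $C_1$ independent of $\rho$ and $E$. By compactness of $X\subset\mathcal H$, we can fix $E$, independently of $\rho$, so that $C_1|w-\Pi w|_T^2\le\frac14|w|_X^2$ for all $w\in X$. Then all these minimizers satisfy

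$$F(z)\ge-C_1|\Pi z|_T^2 .\tag{4.9}$$

Since $|z|_T\le2\rho\sqrt T$, it follows that $\Psi(0)\ge-C\rho^2$.

For $0\ne h\in E$, the state $y+c\rho h/|h|_T$ is admissible if $c$ is small, because all norms on $E$ are equivalent. By (1.9) and (2.6), it gives

$$\Psi(h)\le C\rho^2-c\rho|h|_T .$$

Hence $\Psi$ attains its maximum at some $h$ with $|h|_T\le C\rho$.

Let $z_1$ be a minimizer for this $h$. By (4.8) and (4.9),

$$c\rho^2\le C_1|\Pi z_1|_T^2+C\rho|\Pi z_1|_T .$$

So $|\Pi z_1|_T\ge c\rho$, with a smaller $c$. Lemma 5 now proves (b) for the smooth target $y^0+h$. ♯

**Proof of Theorem 4.** (a) Admissible states are bounded in $V$, so they are strong. For $y\in\mathcal K$, the quantities in Lemma 1 satisfy $\delta\le C\rho$ and $\sigma\le C\rho|z|_X$. In the wall case, apply (2.4) to the dyadic spectral pieces of $y$ and sum:

$$|[Ay,Bz]|\le C\rho\sum_{j\ge0}2^{j(3/2-s)}|z|_X^2\le C\rho|z|_X^2 .$$

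In the periodic case the same bound is part of Lemma 1. For small $\rho$, (1.9) therefore gives

$$J(x)-J(y)-J'(y)(x-y)\ge\tfrac14|x-y|_X^2\qquad(x,y\in\mathcal K),$$

whatever the target. An optimal state exists and is an extremal, so (a) follows.

(b) In the periodic case, the states of Example 2 satisfy $\sup_t|y|_s\le Ck^{s-1}\to0$.

In the wall case, let $v$ be the mean of $l$ of the layers of Example 1, taken for large values of $k$ so far apart that their spectral supports are disjoint. Then $\sup_t|v|_{3/2}\le Cl^{-1/2}$, and (4.5) persists by linearity. By (4.6), the state with control $Lv$ satisfies $\sup_t|y|_{3/2}\le Cl^{-1/2}$. For large $l$ it follows that $J''(y)(z_0,z_0)<0$.

In both cases we can thus fix a smooth $y$ that stays in the $V_s$-interior of $K$, uniformly in $t$. With the target (4.1), it satisfies (1.3) and has a smooth direction of negative second variation. This proves the first assertion. As in (4.8), it also gives $\Psi\le-c$, with $c>0$ independent of $E$.

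Take an increasing sequence of finite-dimensional spaces $E_i\subset X_0$ whose union is dense in $\mathcal H$, with projections $\Pi_i$. Small perturbations of $y$ in $E_i$ are admissible, so $\Psi(h)\le C_i-c_i|h|_T$ on $E_i$. Hence $\Psi$ has a maximum point $h_i$ there.

Suppose that each target $y^0+h_i$ had only one optimal state $y+z_i$. Lemma 5 would give $\Pi_iz_i=0$, and so $F(z_i)=\Psi(h_i)\le-c$. The $z_i$ would then have a limit point in the compact set $\{F\le-c\}$. That limit point is orthogonal to every $E_i$, so it is $0$. This contradicts $F(0)=0$. ♯
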